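# Newton Nearest Neighbors Boosting in Time Nearly Linear in the Inverse Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton Nearest Neighbors algorithm, N³, fits a leveraged k-NN rule to m examples and C classes. Under a weak learning assumption with edge γₙ and weight level γᵤ, it is known to reach a fixed target risk after O(Cm/γ²) weight updates, where γ = γₙγᵤ.

We replace this quadratic dependence on 1/γ by a nearly linear one. Given the neighbor graph, γ and the target risk, a randomized warm start is computed in time Cm(k + √k/γ), up to logarithmic factors. With high probability, N³ then reaches the target once it has made Cm weight updates, provided the weak learning assumption holds at each of its iterations. The result covers convex, non-increasing, Lipschitz losses with a Lipschitz derivative, including the four losses of N³. For the three non-negative ones, we also give metric samples on which N³ started from zero needs Ω(m/γ²) updates, whatever its oracle.

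## 1. Introduction

A leveraged k-NN rule attaches a real coefficient to the vote of each training example. Boosting algorithms learn these coefficients one at a time. Changing the coefficient of example j affects only the n_j examples that have j as a neighbor, so the natural cost of a run is the sum of n_j over its iterations.

This line of work includes UNN [2], the Newton-Raphson scheme N³ of Bel Haj Ali, Nock, Nielsen and Barlaud [1], and its extension to proper scoring rules [3]. The main result of [1], its Theorem 2, bounds the cost of reaching a fixed risk by O(Cm/(γₙ²γᵤ²)). To our knowledge, all published rates for boosting nearest neighbors are quadratic in the inverse edge.

Two general ways of speeding up boosting do not directly remove this square. The first regularizes Newton's method [4]. Its edge is measured against the gradient on the whole sample, of which one prototype sees only a small part. The second uses Euclidean acceleration to make the gradient small [5]. This controls the partial derivatives in mean square. The weak learning assumption concerns the largest normalized derivative, and passing from the mean to the maximum costs a power of m.

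Our contribution has three parts. Write γ = γₙγᵤ, and let Õ hide logarithmic factors.

1. We give a randomized warm start that runs in time Õ(Cm(k + √k/γ)). After it, the cost in Theorem 2 of [1] drops to Cm, for any oracle that meets the weak learning assumption at each iteration (Theorems 1 and 2).
2. In the same total time, oracle included, and with no weak learning assumption, we obtain either the target risk or a rule at which no example meets that assumption (Corollary 1).
3. For the logistic, binary logistic and Matsushita losses, we show that the original bound is tight for N³ started from zero (Theorem 3). A finer analysis of that algorithm could therefore not give our rate.

The warm start builds on several ideas from convex optimization. Its outer loop is an algorithmic form of Ekeland's variational principle [6], in the spirit of recursive regularization [7]. Its inner loop uses Sherman's regularizer for box-simplex games [8], in the form given in [9]. Jambulapati and Tian [10] showed that a constant number of alternating steps per iteration suffices for this regularizer. We combine it with optimistic updates [11] and with the variance reduction of Carmon et al. [12] and Alacaoglu and Malitsky [13]. Sampling is what gives √k/γ, where a full pass over the graph at each iteration, as in [8, 10], would give k/γ. Sidford and Tian [14] obtained a gain of this type for maximum flow. We prove in full the version of the solver that we need.

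Sections 2 and 3 give the setting and the losses. Section 4 presents the warm start, Section 5 its boosting properties, and Section 6 the lower bound. Section 7 concludes.

## 2. Problem statement

The sample consists of m examples (xᵢ, yᵢ), with yᵢ ∈ {−1,+1}^C. We write j → x when example j is among the k nearest neighbors of x, and j → i for j → xᵢ. The inverse neighborhood of j is {i : j → i}. Its size is n_j, so that Σⱼ n_j = km. The upper bounds use no other property of the neighbor graph.

A leveraged rule and its total calibrated risk are

$$H_c(x)=\sum_{j\to x}\alpha_{jc}y_{jc},\qquad \varepsilon_F(\alpha)=\frac1{Cm}\sum_{c=1}^C\sum_{i=1}^m F\big(y_{ic}H_c(x_i)\big).$$

Coefficients with n_j = 0 play no role and are discarded. Put M = Cm. Let A be the matrix whose entry in row (i,c) and column (j,c) is y_{ic}y_{jc} when j → i, all other entries being zero. It has M rows, at most M columns and kM non-zero entries, and Aα is the vector of margins. We use

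$$R(\alpha)=M\varepsilon_F(\alpha),\qquad \|\alpha\|=\sum_{j,c}n_j|\alpha_{jc}|.$$

Running times assume that the neighbor lists are given. Real arithmetic, rounding, exp, ln, uniform sampling and evaluations of F and F′ have unit cost.

## 3. Classification-calibrated losses

Throughout, F is convex and differentiable, and for some L > 0,

$$-2\le F'\le 0,\qquad F'\text{ is }L\text{-Lipschitz}. \tag{1}$$

The constant 2 is a normalization. The four losses of [1] satisfy (1) with L = F″(0).

| crit | loss | F(x) | L |
|---|---|---|---|
| A | logistic | ln(1 + e⁻ˣ) | 1/4 |
| B | binary logistic | ln(1 + 2⁻ˣ) | (ln 2)²/4 |
| C | Matsushita | √(1 + x²) − x | 1 |
| D | calibrated Hinge | max{0, −x} − ln(2 + \|x\|) | 1/4 |

Loss D is unbounded below, and our upper bounds allow this.

Define the weights and their signed sums by

$$w_{ic}=-F'\big((A\alpha)_{ic}\big),\qquad \eta(c,j)=\sum_{i:j\to i}w_{ic}y_{ic}y_{jc}=-\frac{\partial R}{\partial\alpha_{jc}}.$$

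In an iteration of N³ on class c, the weak example oracle WEO supplies an index j, and α_{jc} is increased by

$$\delta=\theta\,\frac{\eta(c,j)}{Ln_j},\qquad \tfrac12\le\theta\le\tfrac32. \tag{2}$$

The n_j affected weights are then updated. The Newton step derived in [1] has θ = 1, and the range in (2) also covers the constants tabulated there. The weights of [1] differ from ours by a factor that depends only on the loss. Classes may be visited in any order.

**Lemma 1.** *Step (2) decreases R by at least |δ|·|η(c,j)|/4.*

*Proof.* Exactly n_j margins move, each by ±δ. By (1), the decrease is at least δη − Ln_jδ²/2 = (1 − θ/2)δη. ∎

## 4. A warm start for N³

### 4.1 Algorithm

Fix a target ε ≤ F(0), a number γ > 0 and a failure probability β ∈ (0,1). Set

$$\Lambda=4+\Big\lceil\log_2\Big(1+\frac{L(F(0)-\varepsilon)}{\gamma^2}\Big)\Big\rceil,$$

$$E_s=2^{-s}M\Big(F(0)-\varepsilon+\frac{\gamma^2}{L}\Big),\qquad \tau_s=\frac{s\gamma}{4\Lambda},\qquad D_s=\frac{4\Lambda E_{s-1}}{\gamma}.$$

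Note that Λ does not depend on m, C or k, and that E_Λ ≤ γ²M/(16L).

Let F̃ be the piecewise linear interpolation of F on the grid (γ/(2L))ℤ. Let R̃ be defined as R, with F̃ in place of F. The function F̃ is convex and 2-Lipschitz, and

$$\tilde R(0)=MF(0),\qquad R\le\tilde R\le R+\frac{\gamma^2M}{32L}. \tag{3}$$

The interpolation serves only to make the scalar subproblems below exactly solvable.

> **Algorithm 1: WARM(ε, γ, β)**
>
> Let α⁰ = 0. For s = 1, …, Λ:
>
> 1. If R̃(α^{s−1}) ≤ Mε, return α^{s−1}.
> 2. Let J_s(u) = R̃(u) + τ_s‖u − α^{s−1}‖. Make ⌈log₂(Λ/β)⌉ independent runs of Algorithm 2 to minimize J_s on the ball ‖u − α^{s−1}‖ ≤ D_s, each with expected error at most E_s/2.
> 3. Let α^s be the output with the smallest value of J_s.
>
> Return α^Λ.

**Theorem 1.** *For any sample and any loss satisfying (1), Algorithm 1 runs in time*

$$O\!\left(Cm\Big(k+\frac{\sqrt k\,\ln(2Cm)}{\gamma}\Big)\Lambda^3\ln\frac\Lambda\beta\right). \tag{4}$$

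*With probability at least 1 − β, its output α° satisfies, for every u,*

$$R(\alpha^\circ)\le\max\{R(u),M\varepsilon\}+\frac\gamma4\|u-\alpha^\circ\|+\frac{\gamma^2M}{8L}. \tag{5}$$

*Proof.* Section 4.3 implements step 2 and proves (4). Here we prove (5).

By Markov's inequality, each run has error at most E_s with probability at least 1/2. So with probability at least 1 − β, every computed α^s minimizes J_s on its ball to within E_s. We work on this event.

An early return satisfies (5) by (3), so suppose that there is none. Write R̃_ε = max{R̃, Mε}. We show by induction that

$$\tilde R(\alpha^s)\le\tilde R_\varepsilon(u)+\tau_s\|u-\alpha^s\|+E_s\quad\text{for all }u. \tag{6}$$

For s = 0, this follows from MF(0) ≤ Mε + E₀.

Assume (6) for s − 1. The function u ↦ R̃_ε(u) + τ_s‖u − α^{s−1}‖ is continuous and coercive, so it has a global minimizer u*. Since the algorithm did not return, R̃_ε(α^{s−1}) = R̃(α^{s−1}). Therefore

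$$\tilde R_\varepsilon(u^*)+\tau_s\|u^*-\alpha^{s-1}\|\le\tilde R(\alpha^{s-1})\le\tilde R_\varepsilon(u^*)+\tau_{s-1}\|u^*-\alpha^{s-1}\|+E_{s-1}.$$

Hence ‖u* − α^{s−1}‖ ≤ E_{s−1}/(τ_s − τ_{s−1}) = D_s, and u* lies in the ball. For every u we then have

$$\tilde R(\alpha^s)+\tau_s\|\alpha^s-\alpha^{s-1}\|\le J_s(u^*)+E_s\le\tilde R_\varepsilon(u)+\tau_s\|u-\alpha^{s-1}\|+E_s.$$

The triangle inequality gives (6). Finally, (6) at s = Λ and (3) give (5), because 1/16 + 1/32 ≤ 1/8. ∎

**Comments on Theorem 1.** The radius D_s and the tolerance E_s are halved together. Every stage therefore needs the same relative accuracy, of order γ/Λ, although the final tolerance is of order γ² per margin. It remains to reach a relative accuracy at a cost linear in its inverse.

### 4.2 A key to the properties of the warm start

Consider the problem of minimizing

$$\Phi(p)=\langle q,p\rangle+\sum_{i=1}^M\varphi_i\big((Bp)_i\big) \tag{7}$$

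over the probability simplex Δ of ℝ^N. Each φᵢ : ℝ → ℝ is convex and 1-Lipschitz, and each column of B has ℓ₁ norm at most 1. In this subsection, i and j index the rows and columns of B. Products, squares, square roots and maxima of vectors are entrywise, as is |B|.

Let h(v) = Σᵢ φᵢ\*(vᵢ), where φᵢ\* is the convex conjugate. Its domain lies in [−1,1]^M. On Z = Δ × dom h, define

$$\mathcal L(p,v)=\langle q,p\rangle+\langle v,Bp\rangle-h(v),$$

so that Φ(p) = max_v 𝓛(p,v). Fix ω = 10⁻³ and σ = ω², and put

$$d(p)=|B|p+\tfrac1M\mathbf 1,\qquad r(p,v)=\sum_jp_j\ln p_j+\sigma\langle d(p),v^2\rangle.$$

A *state* is a function U(p,v) = ⟨a,p⟩ + ⟨b,v⟩ − λh(v) on Z, with λ ≥ 0. It is stored as the triple (a,b,λ).

A *draw* from column j selects row i with probability |B_{ij}|, and selects nothing with the remaining probability. Its unsigned value is the i-th basis vector, and its signed value is that vector times sign(B_{ij}). Both are zero if nothing is selected. A *sketch* with counts (ν_j) makes ν_j independent draws from each column j. It averages their signed values into column j of B̂, and their unsigned values into column j of B̌. Thus 𝔼B̂ = B and 𝔼B̌ = |B|.

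> **Algorithm 2: SOLVE(K, T)**, with K ≥ 2 and T a multiple of K
>
> Let z₀ = (p₀,v₀), with p₀ uniform and v_{0i} ∈ ∂φᵢ(0). Let U₀ = ⟨∇r(z₀), ·⟩.
>
> Perform T/K epochs. In each, compute Bp₀, |B|p₀, Bᵀv₀ and |B|ᵀv₀² exactly. Then, for t = 1, …, K, let (a,b,λ) represent Ū_t = (1 − 1/K)U_{t−1} + U₀/K, and do the following.
>
> 1. With a fresh sketch of counts K, set
> $$g'_t=B^\top v_0+|B|^\top v_0^2+\hat B^\top(v_{t-1}-v_0)+\check B^\top(v_{t-1}^2-v_0^2).$$
> Let p_t ∈ Δ be proportional to exp(a − σ(q + g′_t)).
> 2. With a fresh sketch of counts ν_j = ⌈KM(p_{tj} + p_{0j})⌉, set
> $$\mu_t=Bp_0+\hat B(p_t-p_0),\qquad d_t=\max\{\tfrac1M\mathbf 1,\ d(p_0)+\check B(p_t-p_0)\}.$$
> Let v_t maximize ⟨b + σμ_t, v⟩ − (λ + σ)h(v) − σ⟨d_t, v²⟩, and let z_t = (p_t,v_t).
> 3. With a fresh sketch of counts K, set g_t = Bᵀv₀ + B̂ᵀ(v_t − v₀). Let U_t = Ū_t + σG_t, where
> $$G_t(p,v)=-\langle q+g_t,p\rangle+\langle\mu_t,v\rangle-h(v).$$
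>
> The next epoch starts with z₀ ← z_K and U₀ ← U⁺, where
> $$U^+=\tfrac12U_K+\tfrac1{2K}\sum_{t=0}^{K-1}U_t.$$
>
> Return the average p̄ of the T points p_t computed in step 1.

**Proposition 1.** *The output of Algorithm 2 satisfies*

$$\mathbb E\,\Phi(\bar p)-\min_\Delta\Phi\le\frac{2\ln N+1}{\sigma T}.$$

The proof uses a distance adapted to r. For z = (p,v) and z′ = (p′,v′) in Z, write d = d(p) and d′ = d(p′), and set

$$\rho(z,z')^2=\|\sqrt p-\sqrt{p'}\|_2^2+\sigma\|\sqrt d\,v-\sqrt{d'}\,v'\|_2^2.$$

This is a Euclidean distance between images of z and z′, so it is symmetric and satisfies the triangle inequality. For a non-negative vector π, write ‖x‖²_{[π]} = Σ_l π_l x_l².

**Lemma 2.** *Let ρ = ρ(z,z′) and ξ ∈ ℝ^N. Then:*

(a) $M^{-1/2}\|v-v'\|_2\le\|v-v'\|_{[d]}\le2\rho/\omega$.

(b) $\|\xi\|_{[p]}\le\|\xi\|_{[p']}+\|\xi\|_\infty\rho$, *and* $|\langle\xi,p-p'\rangle|\le2\|\xi\|_{[p]}\rho+\|\xi\|_\infty\rho^2$.

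(c) *If p′ > 0, then* $\mathcal D(z,z'):=r(z)-r(z')-\langle\nabla r(z'),z-z'\rangle\ge\rho^2/4$.

*Proof.* Let H = ‖√p − √p′‖₂ ≤ ρ and κᵢ = |√dᵢ − √d′ᵢ|. The number √dᵢ is the Euclidean norm of the vector with entries (|B_{ij}|p_j)^{1/2} and M^{−1/2}. Hence κᵢ² ≤ Σⱼ|B_{ij}|(√p_j − √p′_j)², and so ‖κ‖₂ ≤ H.

Part (a) follows from dᵢ ≥ 1/M and the identity

$$\sqrt d\,(v-v')=(\sqrt d\,v-\sqrt{d'}\,v')+(\sqrt{d'}-\sqrt d)\,v'. \tag{8}$$

The first claim of (b) is the triangle inequality. The second follows from p − p′ = 2√p(√p − √p′) − (√p − √p′)².

For (c), expansion gives

$$\mathcal D(z,z')=\mathrm{KL}(p\|p')+\sigma\sum_i\big[d_i(v_i-v'_i)^2+2(d_i-d'_i)v'_i(v_i-v'_i)\big].$$

We have |dᵢ − d′ᵢ| ≤ 2κᵢ√dᵢ + κᵢ². The second term in brackets is therefore at most, in absolute value,

$$4\kappa_i\sqrt{d_i}\,|v_i-v'_i|+4\kappa_i^2\le\tfrac12d_i(v_i-v'_i)^2+12\kappa_i^2.$$

Since KL(p‖p′) ≥ H², we get 𝒟 ≥ (1 − 12σ)H² + (σ/2)‖v − v′‖²_{[d]}. By (8), ρ² ≤ (1 + 2σ)H² + 2σ‖v − v′‖²_{[d]}. Comparing the two bounds proves (c). ∎

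*Proof of Proposition 1.* Suppose that a state U and a point z′ with p′ > 0 satisfy the first-order condition U(z) − U(z′) ≤ ⟨∇r(z′), z − z′⟩ on Z. Then Lemma 2(c) gives

$$(U-r)(z)\le(U-r)(z')-\tfrac14\rho(z,z')^2\quad\text{for all }z\in Z. \tag{9}$$

The initial state satisfies this condition at the initial point. Every later state has λ > 0, so U − r attains its maximum, by upper semicontinuity and compactness. The entropy term forces p′ > 0 at a maximizer, and concavity of U then gives the first-order condition. Thus (9) holds at the maximizers of U_t − r and U⁺ − r, which we call z̃_t = (p̃_t,ṽ_t) and z̃⁺.

*Step 1: z_t is optimal for a perturbed state.* Define e_t = (e_t^p, e_t^v) by

$$e_t^p=\sigma\big(g_t+|B|^\top v_t^2-g'_t\big),\qquad e_t^v=2\sigma\big(d(p_t)-d_t\big)v_t.$$

We have ∇_p r = ln p + **1** + σ|B|ᵀv² and ∇_v r = 2σd(p)v. By the definition of p_t, the p-coefficient of U_t + ⟨e_t,·⟩ differs from ∇_p r(z_t) by a multiple of **1**. By optimality of v_t, the vector 2σd_tv_t is a supergradient in v of U_t at v_t, and adding e_t^v turns it into ∇_v r(z_t). So (9) holds for U_t + ⟨e_t,·⟩ at z′ = z_t. Taking z = z̃_t gives

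$$(U_t-r)(\tilde z_t)\le(U_t-r)(z_t)+\langle e_t,z_t-\tilde z_t\rangle-\tfrac14\rho(z_t,\tilde z_t)^2. \tag{10}$$

*Step 2: a telescoping inequality.* Let p* be a fixed minimizer of Φ, let v* maximize 𝓛(p̄,·), and put z* = (p*,v*). The point v* is random, but this step holds for each outcome. Define

$$V(U)=\max_Z(U-r)-(U-r)(z^*)\ge0,\qquad V_t=V(U_t).$$

In (10), substitute U_t = (1 − 1/K)U_{t−1} + U₀/K + σG_t. Apply (9) to U_{t−1} and to U₀, with z = z_t. This yields

$$\begin{aligned}\sigma\big(G_t(z^*)-G_t(z_t)\big)\le{}&(1-\tfrac1K)V_{t-1}+\tfrac1KV_0-V_t+\langle e_t,z_t-\tilde z_t\rangle\\&-\tfrac14\Big[\rho(z_t,\tilde z_t)^2+(1-\tfrac1K)\rho(z_t,\tilde z_{t-1})^2+\tfrac1K\rho(z_t,\tilde z_0)^2\Big].\end{aligned}$$

Over one epoch, the terms in V add up to

$$2V_0-V_K-\frac1K\sum_{t=0}^{K-1}V_t\le2V_0-2V(U^+)-\tfrac14\rho(\tilde z_K,\tilde z^+)^2.$$

This inequality follows by evaluating each U_t − r at z̃⁺, using (9) for U_K.

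From now on, an unmarked Σ ranges over all T iterations, and z₀ and z̃₀ refer to the current epoch. Put

$$Q=\mathbb E\Big[\sum\Big(\rho(z_t,\tilde z_t)^2+\rho(z_t,\tilde z_{t-1})^2+\tfrac1K\rho(z_t,\tilde z_0)^2\Big)+\sum_{\rm epochs}\rho(\tilde z_K,\tilde z^+)^2\Big].$$

This is finite because ρ is bounded. In the first epoch, since Σᵢdᵢ(p) ≤ 2,

$$V_0=\mathrm{KL}(p^*\|p_0)+\sigma\langle d(p^*),v^{*2}-v_0^2\rangle-2\sigma\langle d(p_0),v_0(v^*-v_0)\rangle\le\ln N+10\sigma.$$

Summing over epochs and using K ≥ 2, we obtain

$$\sigma\,\mathbb E\sum\big(G_t(z^*)-G_t(z_t)\big)\le2\ln N+20\sigma+\mathbb E\sum\langle e_t,z_t-\tilde z_t\rangle-\frac Q8. \tag{11}$$

*Step 3: Q controls the movement.* For a real random sequence, write ⟦X_t⟧ = (𝔼ΣX_t²)^{1/2}. We claim that

$$[\![\rho(z_t,\tilde z_t)]\!]\le\sqrt Q,\qquad[\![\rho(z_t,z_{t-1})]\!]\le\sqrt{3Q},\qquad[\![\rho(z_{t-1},z_0)]\!]\le[\![\rho(z_t,z_0)]\!]\le\sqrt{3KQ}. \tag{12}$$

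The first bound is immediate. In the first epoch, z₀ = z̃₀. In a later epoch, z₀ and z̃₀ are the points z_K and z̃⁺ of the previous epoch. They are joined through that epoch's z̃_K by two links that appear in Q.

For the second bound, join z_t to z_{t−1} through z̃_{t−1}. For the last, join z_t to z₀ through z̃₀. Each path has at most three links, and (x + y + z)² ≤ 3(x² + y² + z²) proves both bounds. The remaining inequality is a shift of index, since ρ(z₀,z₀) = 0.

*Step 4: Q controls the sampling errors.* Define

$$\xi_t=g_t-B^\top v_t,\qquad\xi'_t=g'_t-B^\top v_{t-1}-|B|^\top v_{t-1}^2,\qquad\zeta_t=\mu_t-Bp_t.$$

Each has mean zero given everything that precedes its own sketch. We have ‖ξ_t‖_∞ ≤ 4 and ‖ξ′_t‖_∞ ≤ 6. Since |x² − y²| ≤ 2|x − y| on [−1,1], the conditional variances of ξ_{tj} and ξ′_{tj} are at most

$$\frac1K\sum_i|B_{ij}|(v_{ti}-v_{0i})^2\qquad\text{and}\qquad\frac9K\sum_i|B_{ij}|(v_{t-1,i}-v_{0i})^2.$$

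Weight the first by p_{tj} and the second by p_{t−1,j}. These weights are known before the respective sketches. Lemma 2(a) and (12) give

$$[\![\,\|\xi_t\|_{[p_t]}]\!]\le2\sqrt{3Q}/\omega,\qquad[\![\,\|\xi'_t\|_{[p_{t-1}]}]\!]\le6\sqrt{3Q}/\omega. \tag{13}$$

The conditional expectation of M‖ζ_t‖₂² is at most

$$M\sum_j\frac{(p_{tj}-p_{0j})^2}{\nu_j}\le\frac1K\sum_j\frac{(p_{tj}-p_{0j})^2}{p_{tj}+p_{0j}}\le\frac2K\rho(z_t,z_0)^2.$$

The same bound holds for M‖d_t − d(p_t)‖₂². Indeed d(p_t) ≥ 1/M entrywise, so the maximum in the definition of d_t can only reduce the error. Hence

$$[\![\sqrt M\|\zeta_t\|_2]\!]\le\sqrt{6Q},\qquad[\![\sqrt M\|d_t-d(p_t)\|_2]\!]\le\sqrt{6Q}. \tag{14}$$

*Step 5: bounding the perturbations.* We have e_t^p/σ = χ_t + ξ_t − ξ′_t, where

$$\chi_t=B^\top(v_t-v_{t-1})+|B|^\top(v_t^2-v_{t-1}^2).$$

Here ‖χ_t‖_∞ ≤ 3, so ‖e_t^p/σ‖_∞ ≤ 13. Jensen's inequality and Lemma 2(a) give ‖χ_t‖_{[p_t]} ≤ 6ρ(z_t,z_{t−1})/ω. Lemma 2(b) gives ‖ξ′_t‖_{[p_t]} ≤ ‖ξ′_t‖_{[p_{t−1}]} + 6ρ(z_t,z_{t−1}). With (12) and (13), it follows that

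$$[\![\,\|e_t^p/\sigma\|_{[p_t]}]\!]\le20\sqrt{3Q}/\omega.$$

By Lemma 2(b) and Cauchy-Schwarz,

$$\mathbb E\sum\langle e_t^p,p_t-\tilde p_t\rangle\le(40\sqrt3\,\omega+13\omega^2)Q\le70\,\omega Q. \tag{15}$$

By Lemma 2(a), (14) and Cauchy-Schwarz,

$$\mathbb E\sum\langle e_t^v,v_t-\tilde v_t\rangle\le2\sigma\sqrt{6Q}\cdot\frac{2\sqrt Q}\omega\le10\,\omega Q. \tag{16}$$

*Step 6: conclusion.* Expansion gives

$$\mathcal L(p_t,v^*)-\mathcal L(p^*,v_t)=G_t(z^*)-G_t(z_t)-\langle\xi_t,p_t-p^*\rangle+\langle\zeta_t,v_t-v^*\rangle.$$

The left sides add up to at least T(Φ(p̄) − Φ(p*)). The terms ⟨ξ_t, p_t − p*⟩ and ⟨ζ_t, v_{t−1}⟩ have mean zero. By Lemma 2(a), (12) and (14),

$$\sigma\,\mathbb E\sum\langle\zeta_t,v_t-v_{t-1}\rangle\le2\sqrt{18}\,\omega Q\le9\,\omega Q.$$

The ζ_t are martingale differences, hence orthogonal in mean square. Since ‖v*‖₂ ≤ √M,

$$-\sigma\,\mathbb E\sum\langle\zeta_t,v^*\rangle\le\sigma\sqrt M\,\mathbb E\Big\|\sum\zeta_t\Big\|_2\le\sigma\sqrt{6Q}\le2\sigma+\omega Q.$$

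Combining these bounds with (11), (15) and (16), we get

$$\sigma T\big(\mathbb E\Phi(\bar p)-\Phi(p^*)\big)\le2\ln N+22\sigma+\big(90\omega-\tfrac18\big)Q\le2\ln N+1.\qquad∎$$

### 4.3 Implementation and cost

We now complete the proof of Theorem 1. Fix a stage s, and let A′ be A with column (j,c) divided by n_j. Take B = [A′, −A′, 0], where the last block is a single column, so that N ≤ 2M + 1. Split p = (p⁺, p⁻, p^∅) accordingly, and define

$$u(p)_{jc}=\alpha^{s-1}_{jc}+\frac{D_s(p^+_{jc}-p^-_{jc})}{n_j},\qquad\varphi_i(x)=\frac{\tilde F\big((A\alpha^{s-1})_i+D_sx\big)}{2D_s}.$$

Let q equal τ_s/2 on the first two blocks and 0 on the last. This is an instance of (7).

Every u(p) lies in the ball of stage s and satisfies J_s(u(p)) ≤ 2D_sΦ(p). Conversely, every point of the ball is u(p) for some p that gives equality. An expected error of γ/(32Λ) for Φ therefore gives an expected error of at most E_s/2 for J_s. Take K = ⌈√k⌉ + 1. By Proposition 1, it suffices to use

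$$T=O\big(\sqrt k+\Lambda\ln(2M)/\gamma\big).$$

A draw picks a uniform member of an inverse neighborhood, in constant time. Each sketch makes O(KM) draws; in step 2 this is because Σν_j ≤ 2KM + N. The exact products cost O(kM) per epoch, which is O(KM) per iteration.

It remains to compute v_t. Each coordinate maximizes a scalar function bv − λφᵢ*(v) − σdv², with λ ≥ σ and d > 0. The maximizer is v = (b − λx)/(2σd), where x solves the strictly monotone inclusion

$$b\in\lambda x+2\sigma d\,\partial\varphi_i(x).$$

This x lies within 2d of b/λ, and φᵢ is linear between grid points spaced γ/(2LD_s) apart. A binary search over the grid, followed by one linear equation, finds x exactly in time O(ln(2 + dLD_s/γ)).

We have d_t ≤ d(p₀) + B̌p_t, so Σᵢd_{ti} ≤ 3. Also LD_s/(γM) ≤ Λ2^Λ. By concavity of the logarithm, all M coordinates together cost O(MΛ).

One run, including the evaluation of J_s at its output, thus costs

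$$O\big(M(\sqrt k+\Lambda)T\big)=O\big(M\Lambda^2(k+\sqrt k\ln(2M)/\gamma)\big).$$

There are at most Λ⌈log₂(Λ/β)⌉ runs, which proves (4). ∎

## 5. Algorithmic properties of warm-started N³

Fix γₙ, γᵤ > 0. Call a pair (j,c) *weak* at α if n_j > 0 and

$$\text{(i)}\ \ \frac1{n_j}\sum_{i:j\to i}w_{ic}\ge\gamma_u,\qquad\text{(ii)}\ \ \Big|\hat p_w[\,y_{ic}\ne y_{jc}\mid j\to i\,]-\frac12\Big|\ge\gamma_n.$$

Here p̂_w is the weighted frequency in the inverse neighborhood of j. The weak learning assumption of [1] requires the pair used at each iteration to be weak. Since η(c,j) = (1 − 2p̂_w)Σ_{i:j→i}w_{ic}, a weak pair satisfies

$$|\eta(c,j)|\ge2\gamma_n\gamma_u\,n_j. \tag{17}$$

From α = 0, Lemma 1 and (17) show that the risk is at most ε once Σn_j ≥ 2L(F(0) − ε)Cm/(γₙγᵤ)². This is the rate of Theorem 2 in [1]. Our main result replaces it with the following.

**Theorem 2.** *Let F satisfy (1), let ε ≤ F(0), and let 0 < γ ≤ γₙγᵤ. Compute α° = WARM(ε,γ,β), in time (4). With probability at least 1 − β, the following holds for every run of N³ started at α° that meets the weak learning assumption at each iteration. If I is the multiset of indices returned by WEO over all classes, the total calibrated risk is at most ε provided*

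$$\sum_{j\in I}n_j\ge Cm. \tag{18}$$

*Proof.* Assume (5). At each iteration, (17) gives |η(c,j)| ≥ 2γn_j, so |δ| ≥ γ/L by (2). By Lemma 1, the iteration decreases R by at least γn_j|δ|/2.

Let u be the final vector of coefficients, and let X be the sum of n_j|δ| over the run. Then ‖u − α°‖ ≤ X. If R(u) > Mε, inequality (5) gives

$$\frac\gamma2X\le R(\alpha^\circ)-R(u)\le\frac\gamma4X+\frac{\gamma^2M}{8L}.$$

Hence (γ/L)Σ_{j∈I}n_j ≤ X ≤ γM/(2L). So Σ_{j∈I}n_j ≤ M/2, which contradicts (18). ∎

**Remark.** As in [1], the assumption concerns the weights that the algorithm actually meets, and these depend on its starting point. For a comparison that does not depend on the start, say that weak learning holds *uniformly above ε* if every α with ε_F(α) > ε has a weak pair.

**Corollary 1.** *Let F, ε and γ be as in Theorem 2. On any sample, in total time (4) and with probability at least 1 − β, one can compute a leveraged rule that either has risk at most ε or has no weak pair. If weak learning holds uniformly above ε, the first alternative holds.*

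*Proof.* After the warm start, compute all margins and all η(c,j) in time O(kM). Maintain the risk and the list of pairs with |η(c,j)| ≥ 2γn_j. Apply (2) to any listed pair until the risk is at most ε or the list is empty. In the second case no pair is weak, by (17).

The proof of Theorem 2 used only the inequality that defines the list. So when (5) holds, all iterations but the last have Σn_j ≤ M/2, and the last adds at most m. We abort if this budget is exceeded. An iteration changes n_j weights, each of which enters k sums, so it costs O(kn_j). The total is O(kM). ∎

**Comments.** Fix the loss and the target ε < F(0), take γ = γₙγᵤ, and ignore logarithms.

- If γ ≥ 1/√k, our total time is Cmk, the cost of one pass over the neighbor graph for each class.
- If γ < 1/√k, it is Cm√k/γ. This is smaller than Cm/γ² by a factor 1/(γ√k).

This comparison treats the oracle of [1] as free. An oracle that maintains every η(c,j) by direct updates multiplies the earlier cost by k, whereas (4) already includes the oracle.

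## 6. Worst-case evaluation of the cold start

We now show that the improvement requires a change of algorithm. In this section, each example counts as one of its own k neighbors.

**Theorem 3.** *Let F be loss A, B or C. Put ε = F(1)/6 and w₀ = −F′(F⁻¹(ε)) > 0. Let k ≥ 2, let ℓ be a positive multiple of 4, and let m be a positive multiple of k + 2ℓ(k − 1). There is a sample of size m in a metric space, with C = 1, on which weak learning holds uniformly above ε with*

$$\gamma_n=\frac1{8\ell},\qquad\gamma_u=\frac{w_0}{2(k+1)}.$$

*On this sample, every run of N³ from α = 0 that reaches risk at most ε has*

$$\sum_{j\in I}n_j\ge\frac{L\,k^2\ell^2m}{864\,F(0)}=\Omega\Big(\frac m{\gamma_n^2\gamma_u^2}\Big).$$

*Proof.* The sample consists of disjoint copies of the following block, in which 1 ≤ i ≤ ℓ and 1 ≤ s ≤ k − 1.

- There are k *hubs* o₁, …, o_k, with label +1. The neighbors of each hub are the k hubs.
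- The *chain example* a(i,s) has label (−1)ⁱ. Its neighbors are itself, a(i−1,s), and o₁, …, o_{k−2}. Here a(0,s) means o_{k−1}.
- The *padding example* b(i,s) has label (−1)ⁱ. Its neighbors are itself and a(i,1), …, a(i,k−1).

Number the examples with hubs first, then chain examples by increasing i, then padding examples. Put hubs of the same block at distance 1. If the t-th example is not a hub, put it at distance 1 + t/(m+1) from its other listed neighbors, all of which precede it. Put all remaining pairs at distance 2. Non-zero distances lie in [1,2], so this is a metric, and its k nearest neighbors are exactly those listed.

*Weak learning.* Suppose that ε_F(α) > ε. Then some example has loss above ε, and hence weight at least w₀.

If it is a hub, then o_k in its block is weak, because the inverse neighborhood of o_k consists of the k hubs. If it is a padding example, it is weak, because its inverse neighborhood is itself.

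Otherwise it is a chain example. Suppose for contradiction that no example is weak. The inverse neighborhood of a(i,s) consists of itself, k − 1 padding examples with the same label, and, when i < ℓ, the example a(i+1,s) with the opposite label.

If a(i,s) has weight w ≥ w₀/2, it satisfies (i), so it must fail (ii). This forces i < ℓ, and forces a(i+1,s) to have weight at least

$$\frac{1-2\gamma_n}{1+2\gamma_n}\,w\ge\Big(1-\frac1{2\ell}\Big)w.$$

Since (1 − 1/(2ℓ))^ℓ ≥ 1/2, the argument can be repeated from the example of weight at least w₀ up to i = ℓ, where it gives a contradiction.

*Accurate rules have large coefficients.* Suppose that ε_F(α) ≤ ε. For i ≥ 2, the margin of a(i,s) is

$$\alpha_{a(i,s)}-\alpha_{a(i-1,s)}+(-1)^i\sum_{t=1}^{k-2}\alpha_{o_t}.$$

Chain examples make up at least a third of the sample. Fix 1 ≤ i ≤ ℓ/2. Positions i+1, …, i+ℓ/2 of all chains then contain at least m/6 examples. Since F ≥ 0, their mean loss is at most 6ε = F(1). Since F is convex and strictly decreasing, their mean margin is at least 1.

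The hub terms cancel because ℓ/2 is even, and the other terms telescope. Thus

$$\sum_{\rm chains}\big(\alpha_{a(i+\ell/2,s)}-\alpha_{a(i,s)}\big)\ge\frac m6.$$

Sum over i. Each chain example has n_j ≥ k, so ‖α‖ ≥ kℓm/12.

*N³ builds large coefficients slowly.* By Lemma 1 and (2), an iteration decreases R by at least Ln_jδ²/6. Since R ≥ 0, the sum of n_jδ² over the run is at most 6mF(0)/L. Cauchy-Schwarz gives

$$\Big(\frac{k\ell m}{12}\Big)^2\le\|\alpha\|^2\le\Big(\sum n_j|\delta|\Big)^2\le\frac{6mF(0)}L\sum_{j\in I}n_j.\qquad∎$$

On these samples, N³ from zero needs Ω(mk²ℓ²) weight updates even with a free and optimal oracle. Corollary 1 reaches the same risk in total time Õ(mk^{3/2}ℓ).

## 7. Conclusion

The quadratic cost in 1/(γₙγᵤ) is tight for N³ started from zero, but it is not inherent in fitting a leveraged k-NN rule. A randomized warm start reduces the total time to Õ(Cm(k + √k/(γₙγᵤ))), for all four losses of N³ and any neighbor graph.

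The result is asymptotic. The constants in Algorithm 2 are large and have not been optimized, and we report no experiments. We do not claim that (4) is optimal among all algorithms, in particular in its dependence on γᵤ.

## References

[1] W. Bel Haj Ali, R. Nock, F. Nielsen, M. Barlaud. Fast Newton nearest neighbors boosting for image classification. IEEE MLSP, 2013.

[2] R. Nock, P. Piro, F. Nielsen, W. Bel Haj Ali, M. Barlaud. Boosting k-NN for categorization of natural scenes. IJCV, 2012.

[3] R. Nock, W. Bel Haj Ali, R. D'Ambrosio, F. Nielsen, M. Barlaud. Gentle nearest neighbors boosting over proper scoring rules. IEEE TPAMI, 2015.

[4] N. Zozoulenko, D. Falkowski, T. Cass, L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.

[5] Y. Nesterov. How to make the gradients small. Optima 88, 2012.

[6] I. Ekeland. On the variational principle. J. Math. Anal. Appl., 1974.

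[7] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

[8] J. Sherman. Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. STOC, 2017.

[9] A. Jambulapati, A. Sidford, K. Tian. A direct Õ(1/ε) iteration parallel algorithm for optimal transport. NeurIPS, 2019.

[10] A. Jambulapati, K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.

[11] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

[12] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. arXiv:1907.02056, 2019.

[13] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. arXiv:2102.08352, 2021.

[14] A. Sidford, K. Tian. Coordinate methods for accelerating ℓ∞ regression and faster approximate maximum flow. arXiv:1808.01278, 2018.
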